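# A Short Convergence Proof for Simplicial Decomposition with Nonlinear Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial decomposition with nonlinear column generation minimizes a continuously differentiable, pseudo-convex function over a polytope. Larsson, Patriksson and Rydergren showed that its iterates approach the solution set when the regularization is continuous, and smooth and strictly convex in its first argument, both phases are solved exactly, and all columns are kept.

We give a short, self-contained proof of their theorem under the same assumptions. It rests on one inequality, which involves two iterates and no column: if two iterates are close, then the earlier one almost solves its own subproblem. The proof takes no limit of the restricted sets or of the subproblem solutions, and it does not use the decrease of the objective values.

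## 1 Introduction

Linearly constrained nonlinear programs of large scale are often solved by *simplicial decomposition* (Holloway, 1974; and von Hohenbalken, 1977). A *restricted master problem* minimizes the objective function over the convex hull of some stored feasible points, called columns, and a *subproblem* supplies the next column. With a linear subproblem, the columns can be taken among the finitely many vertices of the feasible polytope, and convergence follows by counting.

Larsson et al. (1997) obtain better columns by adding a strictly convex term to the subproblem. There are then infinitely many possible columns, and counting must give way to an asymptotic argument. Their main result (Theorem 3) states that the method either stops at an optimal solution or produces iterates whose distance to the solution set tends to zero.

The purpose of this note is to prove that theorem with fewer means. We combine the optimality of one subproblem with that of a later master problem *before* taking any limit. The column then appears only in a product with a difference of two gradients, so its boundedness is all that matters. A single passage to the limit completes the proof.

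Section 2 reviews the earlier arguments and identifies what we borrow from them. Section 3 states the algorithm and gives the proof. Section 4 records two by-products, and Section 5 concludes.

## 2 Background and Motivation

We study the problem

[NLP]

$$\min_{x\in X} f(x),$$

in which $X\subset\mathbb R^n$ is a nonempty polytope and $f$ is continuously differentiable and pseudo-convex on $X$. The last property means that, for $x,z\in X$, the inequality $\nabla f(x)^T(z-x)\ge 0$ implies $f(z)\ge f(x)$. The solution set is denoted by $X^*$.

Three lines of reasoning are known to us for methods of the present kind.

### 2.1 The Set Limit Argument

Larsson et al. (1997) first prove a fixed point lemma and an augmentation lemma, the latter through the strict monotonicity of the gradient of the regularization. They then invoke results on set convergence to form a limit of the restricted feasible sets, and show that an accumulation point of the iterates is optimal over this limit. Finally, they extract an accumulation point of the subproblem solutions and apply both lemmas to the limiting problem.

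More general column generation frameworks are developed by García et al. (2003) and Larsson et al. (2015). Their proofs have not been examined for the comparison made here.

### 2.2 The Descent Argument

As Larsson et al. (1997) point out, one may instead rely on the descent properties of the regularized Frank–Wolfe method of Migdalas (1994), since a master problem does at least as well as a line search. This route needs the monotonicity of the objective values and a proof that the descent does not fade near a non-optimal point. The latter is obtained either by passing to the limit in the subproblem solutions, in the manner of Zangwill (1969), or from a convergence theorem for line searches along gradient related directions (Bertsekas, 1999).

In their analyses of generalized conditional gradient methods, Rakotomamonjy et al. (2015, Lemma 2.5) and Yagishita (2025, Lemma 2.2) test the subproblem against a fixed feasible point before taking limits. We use this device too.

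### 2.3 The Cutting Plane Argument

Testing a later iterate against the information generated at an earlier one, along a convergent subsequence, is the classical way of analyzing cutting plane methods (Cheney and Goldstein, 1959; and Kelley, 1960). It is used for inner linearization by Bertsekas and Yu (2011), and we owe our main idea to this tradition.

The closest work known to us concerns Dantzig–Wolfe methods with regularized subproblems for variational inequalities (Luna et al., 2014; see also Jardim et al., 2025). There, one shows that a gap tends to zero, deduces from strong monotonicity of the subproblems that the master and subproblem solutions approach each other, and then passes to the limit in the subproblem.

Our contribution is to join the comparison of two iterates directly to the fixed test point. The subproblem solutions then need not be tracked at all.

## 3 Simplicial Decomposition with Nonlinear Column Generation

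### 3.1 The Subproblem

The *regularization* is a continuous function $\varphi:X\times X\to\mathbb R$ such that, for each $x\in X$:

1. $\varphi(\cdot,x)$ is strictly convex and continuously differentiable on $X$;
2. its gradient vanishes at $x$, and at no other point of $X$.

Define the continuous function

$$m(z,x)=\nabla f(x)^T(z-x)+\varphi(z,x)-\varphi(x,x),\qquad z,x\in X.$$

Up to an additive constant in its objective, the subproblem at $x$ is

[RLP]

$$\min_{z\in X} m(z,x).$$

Clearly $m(x,x)=0$, and the gradient of $m(\cdot,x)$ at $x$ is $\nabla f(x)$. Further, the convex function $\varphi(\cdot,x)$ is smallest at $x$, where its gradient vanishes, so that

$$m(z,x)\ge\nabla f(x)^T(z-x),\qquad z,x\in X. \tag{1}$$

### 3.2 A Summary of the Algorithm

0. (*Initialization*): Take $x^0\in X$, and set $t=0$.
1. (*Subproblem*): Let $\hat y^t$ solve [RLP] at $x^t$.
2. (*Stopping test*): Stop if $x^t$ itself solves [RLP] at $x^t$.
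3. (*New column*): Let $y^t=x^t+\ell_t(\hat y^t-x^t)$, where $\ell_t$ is the largest step that keeps this point in $X$. Set $X_{t+1}=\operatorname{conv}\{x^t,y^0,\dots,y^t\}$.
4. (*Master problem*): Let $x^{t+1}$ be any minimizer of $f$ over $X_{t+1}$.
5. (*Update*): Increase $t$ by one, and return to Step 1.

All the minima exist by compactness. In Step 3 we have $\hat y^t\in X$ and $\hat y^t\ne x^t$, so $1\le\ell_t<\infty$.

### 3.3 Convergence of the Algorithm

Besides (1), we use the elementary first-order condition: if $u$ minimizes a differentiable function $h$ over a convex set $C$, then $\nabla h(u)^T(z-u)\ge0$ for all $z\in C$. (Differentiate along the segment from $u$ to $z$.)

Write $g^t=\nabla f(x^t)$. Let $D$ be the diameter of $X$, and let $G$ be the maximum of $\|\nabla f\|$ on $X$.

**Lemma 1 (A comparison of two iterates).** *For any iterates $x^s$ and $x^t$ with $s<t$, and any $z\in X$,*

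$$m(z,x^s)\ \ge\ -\delta,\qquad\text{where}\quad \delta=D\|g^s-g^t\|+G\|x^s-x^t\|.$$

*Proof.* The point $x^t$ minimizes $f$ over $X_t$, which contains $y^s$. The first term on the right below is therefore nonnegative, and the Cauchy–Schwarz inequality bounds the other two:

$$(g^s)^T(y^s-x^s)=(g^t)^T(y^s-x^t)+(g^s-g^t)^T(y^s-x^s)+(g^t)^T(x^t-x^s)\ \ge\ -\delta .$$

By the optimality of $\hat y^s$, by (1), and since $\ell_s\ge1$,

$$m(z,x^s)\ \ge\ m(\hat y^s,x^s)\ \ge\ (g^s)^T(\hat y^s-x^s)=\frac{(g^s)^T(y^s-x^s)}{\ell_s}\ \ge\ -\delta. \qquad\square$$

We can now prove the theorem of Larsson et al. (1997).

**Theorem 2 (Convergence).** *Let $X$, $f$ and $\varphi$ be as in Sections 2 and 3.1. If the algorithm stops, then it does so at a point of $X^*$. Otherwise,*

$$\min_{z\in X^*}\|z-x^t\|\to0 .$$

*Proof.* Let $\bar x$ be the last iterate, or the limit of a subsequence $\{x^{t_k}\}$. In either case,

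$$m(z,\bar x)\ge0=m(\bar x,\bar x),\qquad z\in X.$$

For a last iterate, this is the stopping test. For a limit, it follows by continuity from Lemma 1 with $s=t_k$ and $t=t_{k+1}$, since $\delta\to0$ as $k\to\infty$.

Thus $\bar x$ minimizes $m(\cdot,\bar x)$ over $X$. The first-order condition gives $\nabla f(\bar x)^T(z-\bar x)\ge0$ for all $z\in X$, and pseudo-convexity gives $\bar x\in X^*$.

Finally, $X$ is compact, so a subsequence staying at a distance of at least $\varepsilon>0$ from $X^*$ would have an accumulation point outside $X^*$. We have just excluded this. $\square$

Table 1 compares the ingredients of this proof with those of the two proofs that Larsson et al. (1997) give or indicate.

**Table 1.** Ingredients of the proofs.

| Ingredient | Set limit argument | Descent argument (closed maps) | Present proof |
|---|---|---|---|
| Limit of the restricted sets | yes | no | no |
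| Limit of the subproblem solutions | yes | yes | no |
| Lemma on strict descent directions | yes | yes | no |
| Limit of the objective values | yes | yes | no |

The descent argument has one advantage: it also covers variants in which columns are dropped. Lemma 1, like the theorem of Larsson et al. (1997), concerns the algorithm that keeps them all.

## 4 Two By-Products

### 4.1 The Restricted Sets Need Not Increase

The set limit argument treats $\{X_t\}$ as an increasing sequence. With Step 3 read literally, this can fail, because $x^0$ is not stored.

For an example, take $X=[0,1]^2$, $f(u,v)=u^2-uv+v^2-u$, $\varphi(z,x)=\frac12\|z-x\|^2$ and $x^0=(0,0)$. Then

$$y^0=(1,0),\qquad x^1=(\tfrac12,0),\qquad \hat y^1=(\tfrac12,\tfrac12),\qquad y^1=(\tfrac12,1).$$

Every point of $X_2$ has $u\ge\frac12$, so $x^0\in X_1\setminus X_2$.

Storing $x^0$ removes the difficulty. Our proof needs only that $y^s\in X_t$ for $s<t$, and it therefore applies whether or not $x^0$ is stored.

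### 4.2 Weaker Assumptions

The proof does not use the polyhedrality of $X$, the strictness of the convexity of $\varphi(\cdot,x)$, or the maximality of $\ell_t$. Until pseudo-convexity is invoked, $f$ enters only through its gradient. We thus obtain the following statement, in which there may be no objective function to decrease. It is in the spirit of the results on variational inequalities in Luna et al. (2014) and Larsson et al. (2015).

**Corollary 3 (Variational inequalities).** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:X\to\mathbb R^n$ and $\varphi:X\times X\to\mathbb R$ be continuous. Assume that each $\varphi(\cdot,x)$ is convex and differentiable, with zero gradient at $x$. Let $\{x^t\}$, $\{\hat y^t\}$ and $\{y^t\}$ be infinite sequences in $X$ such that, for all $t$:*

1. *$\hat y^t$ minimizes $F(x^t)^Tz+\varphi(z,x^t)$ over $z\in X$;*
2. *$y^t=x^t+\ell_t(\hat y^t-x^t)$ for some $\ell_t\ge1$;*
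3. *$F(x^t)^T(y^s-x^t)\ge0$ for all $s<t$.*

*Then every accumulation point $\bar x$ of $\{x^t\}$ satisfies $F(\bar x)^T(z-\bar x)\ge0$ for all $z\in X$.*

*Proof.* Replace $\nabla f$ by $F$ in the definitions of $m$, $g^t$ and $G$. Inequality (1) remains valid, and so does Lemma 1, with condition 3 in place of the optimality of the master problem. The proof of Theorem 2, up to its use of pseudo-convexity, then gives the conclusion. $\square$

The choice $\varphi\equiv0$ is allowed, so linear and nonlinear column generation are covered by the same argument.

## 5 Conclusion

For the exact method with all columns kept, convergence follows from compactness and one inequality between two iterates. The inequality shows that each accumulation point solves its own subproblem, and pseudo-convexity makes such a point optimal. No information about the limiting behaviour of the columns or of the restricted sets is required.
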